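# The Linearized JKO Scheme for the Fisher Information near Vacuum: a Sharp Threshold and a Contact-Line Law in One Dimension

Claude

*Autonomous unpublished manuscript*

We study the time discretization of the Derrida–Lebowitz–Speer–Spohn (DLSS) equation in which the Wasserstein distance of the JKO scheme is replaced by an $H^{-1}$ norm, weighted by the previous density plus a floor $\varepsilon$. Let $\varepsilon$ and the time step $\tau$ tend to zero. On the circle, the scheme converges to the DLSS solution for every datum of finite Fisher information if and only if $\varepsilon\gg\tau^5|\log\tau|^{-6}$. At and below this scale, for regular symmetric droplets and short times, it converges to a free boundary problem whose contact-line law we identify. In dimensions two and three, $\varepsilon\gg\tau^3$ suffices for bounded data of finite Fisher information.

*Keywords:* DLSS equation, Fisher information, linearized JKO scheme, vacuum, free boundary.

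*2020 Mathematics Subject Classification:* 35K35, 35R35, 49Q22, 65M12.

## 1. Introduction

The DLSS equation [7]

$$\partial_t\rho+\operatorname{div}\Big(\rho\nabla\frac{\Delta\sqrt\rho}{\sqrt\rho}\Big)=0\tag{1}$$

is the Wasserstein gradient flow of the Fisher information $F(\rho)=\int|\nabla\sqrt\rho|^2$, see [9]. On the torus $\mathbb T^d$, $d\le3$, it has global weak solutions [13], which are unique in a suitable regularity class [8].

Carlier, Benamou and Matthes [6] proved that one step of the JKO scheme [12] for $F$ turns any datum into a positive density. For their computations they linearize the Wasserstein distance at the previous iterate, as in [4]. Before discretization in space, their method is the case $\varepsilon=0$ of

$$(\rho_k,j_k)=\operatorname*{argmin}_{(\rho,j)}\Big\{\frac\tau2\int\frac{|j|^2}{\rho_{k-1}+\varepsilon}+F(\rho)\ :\ \rho-\rho_{k-1}+\tau\operatorname{div}j=0\Big\}.\tag{2}$$

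They compare one such step heuristically with the exact one, for smooth positive data. With $\varepsilon=0$, however, no mass can enter an open vacuum region, as was pointed out for general energies in [5]. (On a fixed grid, the support can still gain a cell per step.) The obvious repair is a floor $\varepsilon>0$, a device familiar from thin films [2]. We ask how large the floor must be for (2) to approximate (1).

In one dimension the answer depends only on

$$V:=\frac{\lambda L}{\tau},\qquad\text{where}\quad\lambda:=(\varepsilon\tau)^{1/6},\quad L:=|\log\tau|.\tag{3}$$

If $V\to\infty$, the scheme converges to the solution of (1) for every datum of finite Fisher information. Suppose instead that $V\to V_*<\infty$, and that the datum is a regular symmetric droplet whose square root meets the vacuum with nonzero slope. Then, for a short time, the scheme converges to a density $w^2$ supported in $[z(t),1-z(t)]$, which solves (1) inside its support and satisfies

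$$w=w_{xx}=0,\qquad \dot z=-\frac32V_*\Big(\frac{A_*}{w_x}\Big)^{1/3}\qquad\text{at }x=z(t)+.\tag{4}$$

Here $A_*$ is a universal constant determined by an ODE. Thus the front is pinned if $V_*=0$. At the critical scale it moves, and steeper fronts move more slowly. For $d=2,3$ and bounded data we show that $V\to\infty$ is necessary and that $\varepsilon/\tau^3\to\infty$ is sufficient. We do not close this gap, and we do not treat spatial discretization.

The following heuristic explains (3). Advancing a corner of $\sqrt\rho$ by a distance $h$ through vacuum gains an energy of order $h$ and costs $h^7/(\varepsilon\tau)$, which selects $h\sim\lambda$. The new density has an exponential tail on the scale $\lambda$. This tail exceeds the floor over a distance of order $\lambda L$, which the next step crosses almost freely.

Convergence to weak solutions of (1) is known for the exact JKO scheme [9], for the scheme of [13], and for the one-dimensional discretizations of [14, 15]. Matthes, Savaré and Schlichting [16] recently proved that the implicit Euler scheme for $\sqrt\rho$ converges to a canonical contraction semigroup on convex domains. Positivity and energy decay for a finite difference scheme related to (2) are shown in [11]. We know of no earlier convergence theorem for (2). The usual entropy estimate is not available for it, and we work with the dissipation of $F$ alone. A similar division into pinned, critical and convergent regimes occurs for minimizing movements of lattice interfaces [3].

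Section 2 describes one step of (2) and the notion of solution. Section 3 proves convergence above the threshold. Section 4 shows that fronts persist at and below it, and Section 5 computes their speed.

## 2. Setting and preliminaries

**Notation.** Throughout, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\le3$, and $\tau,\varepsilon>0$ tend to zero along a sequence whose index we omit. A probability density is *admissible* if it is bounded and has finite Fisher information; for $d=1$ boundedness is automatic. We set $\rho^\tau(t)=\rho_{\lceil t/\tau\rceil}$ and define $j^\tau$ likewise. The truncation of a real number to $[-R,R]$ is denoted by $T_R$.

**One step.** For a single step of (2), from $\sigma$ to $\rho$, we write

$$u=\sqrt\rho,\quad u_-=\sqrt\sigma,\quad\mu=\sigma+\varepsilon,\quad r=\frac{u_-}u,\quad p=\frac{\nabla u}u,\quad q=\frac{\Delta u}u.$$

As for the exact step in [6], $u$ is the ground state of a Schrödinger operator.

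**Lemma 2.1.** *For admissible $\sigma$, the step has a unique solution. The function $u$ is positive and belongs to $W^{2,6}\cap H^3$, $q\in H^1$, $j=\mu\nabla q$, and*

$$F(\sigma)-F(\rho)=\tau D+B,\qquad D:=\int\mu|\nabla q|^2,\quad B:=\int u^2|\nabla r|^2.\tag{5}$$

**Proof.** Let $\Lambda(q)\le\int q$ be the lowest eigenvalue of $-\Delta+q$. The concave functional $\Lambda(q)-\int q\sigma-\frac\tau2\int\mu|\nabla q|^2$ is invariant under addition of constants, and it has a maximizer in $H^1$ by the direct method. Normalize it by $\Lambda(q)=0$, and let $u$ be the ground state with $\int u^2=1$. Elliptic regularity and Harnack's inequality give the stated properties of $u$. Since the eigenvalue is simple, $\Lambda'(q)=u^2$. Hence $(\rho,j)=(u^2,\mu\nabla q)$ satisfies the constraint.

For any competitor $(\tilde u^2,\tilde j)$ we have $F(\tilde u^2)+\int q\tilde u^2=\int u^2|\nabla(\tilde u/u)|^2$. Testing both constraints with $q$, we find that its cost exceeds that of $(\rho,j)$ by

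$$\int u^2|\nabla(\tilde u/u)|^2+\frac\tau2\int\frac{|\tilde j-j|^2}\mu.$$

This proves optimality and uniqueness. The competitor $(\sigma,0)$ gives (5). □

If $d=1$, then $q\in C^1$. With $W:=u'^2-qu^2$ we have

$$p'=q-p^2=-W/u^2,\qquad W'=-u^2q',\qquad|p|\le S:=\sqrt{\max q}.\tag{6}$$

The last bound follows by looking at the extrema of $p$.

**Solutions of (1).** Put $\Sigma(u)=u\nabla^2u-\nabla u\otimes\nabla u$. A weakly continuous curve of probability densities $\rho=u^2$ is a *regular solution* if

$$u\in L^\infty_tH^1\cap L^2_{\rm loc}([0,\infty);H^2),\qquad\operatorname{div}\Sigma(u)\in L^2_tL^{3/2},\qquad\partial_t\rho+\operatorname{div}\operatorname{div}\Sigma(u)=0.$$

We use Fischer's theorem [8]: on $\mathbb T^d$, $d\le3$, a nonnegative weak solution in $L^\infty_tL^1\cap W^{1,1}_{\rm loc}([0,\infty);H^{-2})$ with $\rho^{1/2},\rho^{1/4}\in L^2_{\rm loc}([0,\infty);H^2)$ is determined by its initial datum.

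**Lemma 2.2.** *Regular solutions belong to Fischer's class, and are therefore unique.*

**Proof.** Only the condition on $\rho^{1/4}$ needs proof. We use a truncated form of an entropy computation from [13]. An integration by parts gives $\int_{u>0}|\nabla u|^4/u^2\le C\|\nabla^2u\|_2^2$. Thus $u^2(|\nabla p|^2+|p|^4)$ is integrable on $\{u>0\}$ over bounded time intervals.

Let $\chi$ be a smooth nondecreasing function that vanishes near $0$ and equals $1$ on $[1,\infty)$. For $\gamma,\gamma'>0$, define $H$ by $H(1)=H'(1)=0$ and $\rho H''(\rho)=\chi(u/\gamma')/(u+\gamma)$. Then $0\le H(\rho)\le2(u-1)^2$. Since $\nabla\rho\in L^2_{\rm loc}L^3$, we may test the equation with $H'(\rho)$. Letting $\gamma'\to0$ by dominated convergence, we get

$$\int_0^T\!\!\int_{u>0}\Big(\frac{u^2}{u+\gamma}|\nabla p|^2-\psi\,\nabla p:p\otimes p\Big)\le2,\qquad\psi:=\frac{u^3}{(u+\gamma)^2}.$$

Add $\frac13\operatorname{div}(\psi|p|^2p)$, whose integral vanishes. Since $u\,\partial_u\psi\ge\psi$ and $d\le3$, the new integrand is at least

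$$\psi\Big(|\nabla p|^2+\tfrac13\nabla p:(|p|^2I-p\otimes p)+\tfrac13|p|^4\Big)\ge\psi\Big(\tfrac12|\nabla p|^2+\tfrac29|p|^4\Big).$$

Letting $\gamma\to0$ shows that $u(|\nabla p|^2+|p|^4)$ is integrable. This bounds $\sqrt{u+\gamma}$ in $L^2(0,T;H^2)$ uniformly in $\gamma\le1$. □

## 3. Convergence above the threshold

**Theorem 3.1.** *Let $\rho_0$ be admissible. Assume that $d=1$ and $V\to\infty$, or that $d\in\{2,3\}$ and $\varepsilon/\tau^3\to\infty$. Then $\sqrt{\rho^\tau(t)}\to\sqrt{\rho(t)}$ in $L^2$, locally uniformly in $t\ge0$, where $\rho$ is the regular solution with datum $\rho_0$. For $d=1$ the convergence is also uniform in $x$.*

### 3.1. The cost of a steep tail

**Lemma 3.2.** *Let $d=1$, $\tau\le1/144$, $\sigma>0$ and $|u_-'/u_-|\le S_-$. If $S\ge1/\tau$, then, with an absolute constant $c>0$,*

$$B\ge c\,\varepsilon\tau L\,\frac{S^6}{S+S_-}.\tag{7}$$

**Proof.** We work on $\mathbb R$. Let $x_0$ maximize $q$. After a reflection, $u'(x_0)\ge0$. Let $x'<x''$ be the first points after $x_0$ where $q=3S^2/4$ and $q=S^2/2$. They lie within one period because $\int qu=0$.

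Put $m(x)=\int_{x_0}^x\rho$. On $[x_0,x'']$, the constraint and the bound $u'\ge\frac{S^2}2\int_{x_0}^xu$ give

$$-\tau\mu q'\le m\le\rho'/S^2\le2(u'^2)'/S^4.$$

Integrating up to $x'$ yields $u'(x')^2\ge\varepsilon\tau S^6/8$. Choose $y\in(x',x'')$ with $-q'(y)\ge S^2/4$, and set $a=u'(y)$. Then

$$a^2\ge\varepsilon\tau S^6/8,\qquad r(y)^2\le8/(\tau S^3)\le8\tau^2.$$

Since $|(\log r)'|\le S+S_-$, we have $r\le1/4$ on $[y,y+h]$, where $h=L/(2(S+S_-))$. It remains to show that $B\ge ca^2h$.

Let $y_2$ be the first zero of $q'$ after $y$. The constraint gives $\int_y^{y_2}\rho(r^2-1)>0$, so $y_2>y+h$. Let $y_1$ be the first zero of $u'$ in $(y,y_2]$, or $y_2$ if there is none. On $[y,y_1]$, the slope $u'$ increases while $q\ge0$, and afterwards it is concave and nonnegative. Hence $u(x)\ge a(x-y)/2$ there. If $r$ reaches $1/2$ on $[y,y_1]$, the Cauchy–Schwarz inequality gives

$$\frac1{16}\le B\int_{y+h}^{y_1}u^{-2}\le\frac{4B}{a^2h},$$

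and we are done.

Otherwise $l:=y_2-y_1>0$, $r(y_1)<1/2$ and $\int_{y_1}^{y_2}\rho r^2\ge\int_{y_1}^{y_2}\rho$. The function $u$ is concave and decreasing on $[y_1,y_2]$, so

$$l^2B\ge\int_{y_1}^{y_2}\rho\,(r-r(y_1))^2\ge\frac14\int_{y_1}^{y_2}\rho\ge\frac{l\,u(y_1)^2}{12}.$$

Write $q(y_1)=-k^2$. Since $W$ increases on $[y,y_2]$ and is at least $a^2$ at the zero of $q$, we have $ku(y_1)\ge a$. Sturm comparison and $u>0$ give $kl\le\pi/2$. Therefore $u(y_1)\ge\frac a2\max(l,y_1-y)$. It follows that $u(y_1)^2\ge a^2lh/8$ and $B\ge a^2h/96$. □

### 3.2. Steps with bounded dissipation

**Lemma 3.3.** *Consider a sequence of steps with $F(\sigma)\le F_0$, $D+B/\tau\le E$, and $u,u_-\to\bar u$ in $L^2$. Assume either*

*(a) $d=1$, $\sigma>0$ and $\|u_-'/u_-\|_\infty=o(L/\tau)$, or*

*(b) $d\in\{2,3\}$ and $\varepsilon/\tau^3\to\infty$.*

*Then $\|\nabla^2\bar u\|_2^2\le C\sqrt{EF_0}$, and $j\to\operatorname{div}\Sigma(\bar u)$ in distributions.*

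**Proof in case (a).** Bars denote quantities formed from $\bar u$. Both $u$ and $u_-$ converge uniformly. On compact subsets of $\{\bar u>0\}$, the functions $q'$ are bounded in $L^2$, and testing $u''=qu$ bounds $q$ itself. Thus $u\to\bar u$ in $C^2$ and weakly in $H^3$ there. It follows that $\int_{\bar u>0}\bar u^2\bar q'^2\le E$. Writing $j=\sqrt\mu\cdot\sqrt\mu q'$, we also get $j\rightharpoonup-\bar W'1_{\{\bar u>0\}}$.

We claim that $\bar W$ vanishes at the ends of each component $(\alpha,\beta)$ of $\{\bar u>0\}$. By symmetry it suffices to treat $\alpha$. The limit $\bar W(\alpha+)$ exists by (6). It cannot be negative, since $\log\bar u$ would then be convex near $\alpha$, hence bounded below. Suppose it equals $a^2$, with $a>0$.

For $b>0$ and $y<x$, the identities $p'=-W/u^2$ and $(p^2-b^2/u^2)'=2p(b^2-W)/u^2$ show that

$$W\ge b^2\text{ on }[y,x]\ \text{ and }\ u'(x)\ge b\quad\Longrightarrow\quad u'\ge b\text{ on }[y,x].\tag{8}$$

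Choose $I=[\alpha-\gamma,\alpha+\gamma]$ with $2\sqrt E\|\bar u\|_{L^2(I)}<a^2/8$. Choose $x_0\in I\cap(\alpha,\beta)$ with $\bar u'(x_0)>0$ and $\bar W(x_0)>a^2/2$, and set $b=\frac12\min(a,\bar u'(x_0))$. Note that $r(x_0)\to1$.

Let $[x_1,x_0]$ be the maximal interval in $I$ ending at $x_0$ on which $r\ge1/2$. There $\int u^2q'^2\le4E$. For small $\tau$, (6) and (8) give $W\ge3a^2/8$ and $u'\ge b$ on this interval. Since $u(\alpha)\to0$, we must have $x_1>\alpha-\gamma$, and so $r(x_1)=1/2$. Consequently

$$\frac15\le B\int_{x_1}^{x_0}u^{-2}\le\frac{E\tau}{b\,u(x_1)}.$$

Let $h=6E\tau/b^2$. By (a), $u_-\ge\sqrt\tau\,u(x_1)$ on $[x_1-h,x_1]$. Move to the left in this interval. As long as $W\ge b^2$, (8) gives $u\le u(x_1)$, hence $r\ge\sqrt\tau$. The variation of $W$ is then at most $\sqrt{Eh/\tau}\,u(x_1)=O(\tau)$. By continuity, $W\ge b^2$ and $u'\ge b$ on all of $[x_1-h,x_1]$. This gives $u(x_1-h)<0$, which is absurd. The claim follows.

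Extended by zero, $\bar W$ therefore belongs to $H^1(\mathbb T)$, and $j\rightharpoonup-\bar W'$. On each component, integration by parts gives

$$\int_{|\bar p|<R}\bar u^2\bar p'^2=\int\bar W'\,T_R\bar p\le\int|\bar u\bar q'||\bar u'|,\qquad\int\bar u^2\bar p\,(T_R\bar p)^3=-\frac32\int_{|\bar p|<R}\bar u^2\bar p^2\bar p'.$$

Using Cauchy–Schwarz, letting $R\to\infty$ and summing over the components, we obtain $\int_{\bar u>0}\bar u^2(\bar p'^2+\bar p^4)\le C\sqrt{EF_0}$. This bounds $\bar u''$ on the components. It also gives $\int\bar u'^4/\bar u^2<\infty$, which forces $\bar u'=0$ at their ends. Hence $\bar u\in H^2(\mathbb T)$ with the stated bound, and $\Sigma(\bar u)=-\bar W$.

**Proof in case (b).** From $\varepsilon\|\nabla q\|_2^2\le E$ and $\int q\rho=-F(\rho)$ we get $\|q\|_6=O(\varepsilon^{-1/2})$. On balls of radius $\varepsilon^{1/3}$, the rescaled potential is thus bounded in $L^6$. Harnack's inequality and $W^{2,6}$ estimates give $\|p\|_\infty=O(\varepsilon^{-1/3})=o(1/\tau)$.

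Put $e=u\nabla r=\nabla u_--u_-p$. Then $\|e\|_2^2\le E\tau$ and $\|u_-p\|_2\le2\sqrt{F_0}$, and

$$\sigma\nabla q=\operatorname{div}(\sigma\nabla p)-2u_-(\nabla p)e.\tag{9}$$

Testing with $p$ gives $\|u_-\nabla p\|_2^2\le4\sqrt{EF_0}+4E\tau\|p\|_\infty^2=o(1/\tau)$. So the last term of (9) tends to zero in $L^1$. Testing its $i$-th component with $T_Rp_i$ now gives

$$\int\sigma|\nabla T_Rp_i|^2\le\Gamma_R,$$

where $\Gamma_R$ denotes any bound of the form $C\sqrt{EF_0}+o(1)R$, with $o(1)$ independent of $R$.

Next multiply $\sigma p_i=\frac12\partial_i\sigma-u_-e_i$ by $(T_Rp_i)^3$ and integrate by parts. Since $\|eT_Rp_i\|_2^2\le E\tau\|p\|_\infty R$, we obtain $\int\sigma p_i(T_Rp_i)^3\le\Gamma_R$. Summing over dyadic levels gives $\int_{|p_i|>R}\sigma p_i^2\le\Gamma_R/R^2$. Together these bounds imply

$$\|\nabla(u_-T_Rp_i)\|_2^2\le\Gamma_R,\qquad\|u_-(p_i-T_Rp_i)\|_2^2\le\Gamma_R/R^2.$$

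Thus $u_-p$ and $\nabla u_-$ converge strongly in $L^2$ to $\nabla\bar u$, which satisfies the asserted bound. Finally $\varepsilon\nabla q\to0$ in $L^2$, and $\sigma\nabla p=\nabla(\sigma p)-2u_-p\otimes\nabla u_-\to\Sigma(\bar u)$ in distributions. We conclude by (9). □

### 3.3. Proof of Theorem 3.1

**Step 1. Compactness.** Let $F_0=F(\rho_0)$ and $E_k=D_k+B_k/\tau$. By (5), $F(\rho_k)\le F_0$ and $\tau\sum E_k\le F_0$. Thus $j^\tau$ is bounded in $L^2_tL^{3/2}$, and the constraint gives equicontinuity in time in a weak norm, up to an error that vanishes with $\tau$. Along a subsequence, $\rho^\tau\to\rho$ in the sense of the theorem, $j^\tau\rightharpoonup j$, and $\partial_t\rho+\operatorname{div}j=0$.

**Step 2. Steep tails are rare.** Let $d=1$ and $\kappa_k=\tau S_k/L$. Put $Y_k=\kappa_k^5$ if $\kappa_k\ge1/L$, and $Y_k=0$ otherwise. If $k\ge2$ and $Y_k>0$, then (7) reads

$$E_k\ge cV^6\frac{\kappa_k^6}{\kappa_k+\kappa_{k-1}}.$$

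Distinguishing whether or not $\kappa_{k-1}\ge2\kappa_k$, we find $Y_k\le Y_{k-1}/32+CV^{-6}E_k$. Moreover $S_1^4\le\|q_1'\|_2^2\le F_0/(\varepsilon\tau)$, so $Y_1$ is at most a power of $1/\tau$. Therefore

$$\tau\sum_{k\ge\tau^{-1/2}}Y_k\le o(1)+CF_0V^{-6}\to0.$$

Along a further subsequence, hypothesis (a) of Lemma 3.3 holds at the step $\lceil t/\tau\rceil$, for almost every $t$.

**Step 3. Identification.** Write $E^\tau(t)=E_{\lceil t/\tau\rceil}$. In every dimension considered, Lemma 3.3 gives $\|\nabla^2\sqrt{\rho(t)}\|_2^4\le CF_0\liminf E^\tau(t)$ for almost every $t$. The right side is integrable by Fatou's lemma.

For a test field $\varphi(t,x)$, the functions $t\mapsto\langle j^\tau-\operatorname{div}\Sigma(\sqrt\rho),\varphi\rangle$ are bounded in $L^2$. Their restrictions to $\{E^\tau\le E\}$ tend to zero boundedly almost everywhere, by Lemma 3.3. The complementary set has measure at most $F_0/E$. Letting $E\to\infty$ gives $j=\operatorname{div}\Sigma(\sqrt\rho)$. So $\rho$ is a regular solution, and the whole sequence converges by Lemma 2.2. □

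## 4. Fronts at and below the threshold

From now on $d=1$. We consider even densities, a property that (2) preserves by uniqueness. We work on $[0,1/2]$, at whose ends $u'$ and $j$ vanish.

Let $\mathcal A$ be the operator on $L^2(0,1)$ with eigenfunctions $\sin(\zeta y)$ and eigenvalues $\zeta^4$, for $\zeta=\pi/2,3\pi/2,\dots$. Let $\mathcal H^i$ be the space with norm $|v|_i=\|\mathcal A^{i/4}v\|_2$. In particular

$$\mathcal H^3=\{v\in H^3:\ v(0)=v''(0)=v'(1)=0\}.$$

A *droplet* is a pair $(z,v)\in(0,1/2)\times\mathcal H^3$ with $v'(0)>0$ and $v>0$ on $(0,1]$. We identify it with the even function $w$ given by

$$w=0\ \text{ on }[0,z],\qquad w(z+ly)=v(y),\qquad l:=1/2-z.$$

Let $\mathcal D_N$ be the set of droplets with $z,l\ge1/N$, $v(y)\ge y/N$ and $|v|_3\le N$. A *droplet solution* on $[0,T]$ is a curve in some $\mathcal D_N$, continuous in $\mathbb R\times\mathcal H^2$, such that (4) holds and $w^2$ solves (1) in distributions on $\{w>0\}$.

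**Theorem 4.1.** *There is a universal constant $A_*>0$ with the following property. Let $\rho_0=w_0^2$ be a probability density, where $w_0$ is a droplet, and let $V\to V_*\in[0,\infty)$. Then, for some $T>0$, there is a unique droplet solution $w$ on $[0,T]$ starting from $w_0$, and $\sqrt{\rho^\tau}\to w$ uniformly on $[0,T]\times\mathbb T$.*

**Corollary 4.2.** *For $d=1$, the scheme converges to the regular solution for every admissible datum if and only if $\varepsilon|\log\tau|^6/\tau^5\to\infty$. This condition is also necessary for $d=2,3$.*

**Proof.** Sufficiency is Theorem 3.1. If $V\not\to\infty$, apply Theorem 4.1 along a subsequence and note that no droplet belongs to $H^2(\mathbb T)$. For $d=2,3$, take data that depend on one variable. □

The proof of Theorem 4.1 occupies the rest of the paper.

### 4.1. One step from a droplet

Let $\nu\ge V$, let $\theta,\eta\in(0,1)$, and put

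$$\delta=\tau^{3/4},\qquad\bar\varepsilon=\nu^6\tau^5/L^6\ge\varepsilon,\qquad K=\theta L/(\nu\tau).$$

Thus $K^6\bar\varepsilon\tau=\theta^6$ and $K\tau\to\infty$. We say that $u$ is *attached* to the droplet $w$ if:

* **(A1)** $u=w$ on $[z+2\delta,1/2]$, $|u-w|\le\nu\tau$ everywhere, and $\int u'^2\le\int w'^2+\tau$;
* **(A2)** on $[0,z+2\delta]$, $u$ is nondecreasing, and $u'\ge\min(Ku,\eta)$ wherever $u^2\ge\bar\varepsilon$.

Below, $c$ and $C$ depend only on $N$. Constants in $O(\cdot)$, and the required smallness of $\tau$, may also depend on $\theta,\eta,\nu$, locally uniformly in $\nu\in(0,\infty)$.

**Proposition 4.3.** *Given $N$, there are $\theta$, $\eta\le1/N$ and $C_1$ such that the following holds for small $\tau$. Let $u_-$ be attached to $w_-=(z_-,v_-)\in\mathcal D_N$, and let $b=z_-+\delta$. Let $w$ equal $u$ on $[b,1/2]$, and continue it to the left in a $C^1$ way by $w''=q(b)w$, up to its first zero $z$. Then $w$ defines a droplet $(z,v)$, $u$ is attached to it, $|z-z_-|\le2C_1\nu\tau$, and*

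$$\Big\langle\frac{v-v_-}\tau+\frac{\mathcal Av}{2l^4},\varphi\Big\rangle=O\big(|\varphi|_0+\tau^{1/8}|\varphi|_1\big)\qquad(\varphi\in\mathcal H^1).\tag{10}$$

**Proof.** Write $\xi=x-z_-$, $m=\int_0^x\rho$ and $m_-=\int_0^x\sigma$, so that $\tau\mu q'=m_--m$. Let $s<\hat s$ be the points of $[0,b]$ where $u_-=\sqrt{\bar\varepsilon}$ and $u_-=\eta/K$. By (A2), $u_-$ climbs from $\sqrt{\bar\varepsilon}$ to $\nu\tau$ within a distance $2L/K+\nu\tau/\eta$. With (A1), this gives

$$|s-z_-|+|\hat s-z_-|\le C_1\nu\tau,\qquad C_1=C_1(N,\theta,\eta).\tag{11}$$

**Step 1. The dissipation is bounded.** Let $s_*=\min(s,z_-)$. On $[0,s_*]$ we have $\mu\le2\tau^5$. Averaging $m=m_--\tau j$ over $[s_*-\tau,s_*]$ gives

$$m(s_*-\tau)\le C\tau^3(1+\sqrt D).\tag{12}$$

So $u(x_*)\le C\tau(1+\sqrt D)$ at some $x_*\in[s_*-2\tau,s_*-\tau]$.

Define $\psi=w_-'(z_-+)(x-x_*)$ on $[x_*,z_-]$ and $\psi=w_-+\psi(z_-)$ on $[z_-,1/2]$. Put $\hat q=\psi''/\psi$ for $x>z_-$, and $\hat q=0$ elsewhere. Since $w_-''(z_-+)=0$, we have $\hat q\in H^1$, and Hardy's inequality gives $\|\hat q\|_2+\|\psi\hat q'\|_2\le C$. For $x\ge z_-$, (A1) gives $\mu=O(\psi^2)$ and $\sigma/\psi=w_-+O(\tau)$. Hence

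$$\int\hat q\rho=\int\hat q\sigma+\tau\int\hat q'j=-\int w_-'^2+O(\tau)(1+\sqrt D).$$

For $f=u-u(x_*)$ we have $\int_{x_*}^{1/2}(f'^2+\hat qf^2)=\int_{x_*}^{1/2}\psi^2|(f/\psi)'|^2\ge0$. As $u\le C$, it follows that

$$\int u'^2\ge\int u_-'^2-O(\tau)(1+\sqrt D).$$

By (5), $D=O(1)$ and $B=O(\tau)$.

**Step 2. The bulk.** Take $A=O(1)$ such that $c\xi\le u_-\le C\xi$ for $\xi\ge A\tau$. Since $\int\sigma|(\log r)'|^2=O(\tau)$, the oscillation of $\log r$ on $[x,1/2]$ is $O(\sqrt{\tau/\xi})$. Testing the constraint and $u''=qu$ with a fixed bump near $1/2$ gives $r(1/2)=1+O(\sqrt\tau)$ and $q(1/2)=O(1)$. We also have $\int_{\xi\ge A\tau}\xi^2q'^2=O(1)$. Integrating $(\xi q^2)'=q^2+2\xi qq'$, we get, on $\xi\ge A\tau$,

$$r=1+O(\sqrt{\tau/\xi}),\qquad\xi q^2+\int_{\xi\ge A\tau}q^2=O(1),\qquad u'=w_-'+O(\tau^{1/4}).\tag{13}$$

The last bound interpolates between $u-w_-=O(\sqrt{\tau\xi})$ and $u'',w_-''=O(1)$. In particular $a:=u'(b)\in[c,C]$ and $u(b)\le C\delta$.

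**Step 3. The potential near the front.** On $[0,b]$ we have $m_-\le\sigma$ by (A2), so $q'\le1/\tau$. For $P>0$ and $x\le b$, this implies

$$p(x)\ge\sqrt{P^2+1/\tau}\quad\Longrightarrow\quad p(y)\ge P\tanh(Py)\ \text{ for all }y\le x.\tag{14}$$

Indeed, suppose $p(y)<P$. At the next point where $p=\sqrt{P^2+1/\tau}$, (6) gives $q\ge P^2+1/\tau$. Then $q\ge P^2$ on $[0,y]$, and we compare solutions of the Riccati equation starting from $p(0)=0$. Taking $x=b$ and $P=1$ shows that $u$ is nondecreasing on $[0,b]$.

On $[\hat s,b]$, (12) and (13) now give $m=O((\tau+x-\hat s)^3)$, while (A2) gives $\mu\ge\eta^2(K^{-1}+x-\hat s)^2$. Thus $\int_{\hat s}^bm/(\tau\mu)=O(L^2\delta^2/\tau)=o(1)$. Since $q(b)=O(\delta^{-1/2})$, we obtain

$$|q-Q|\le\frac1\tau\ \text{ on }[0,b],\qquad Q(x):=\int_x^bg,\qquad g:=\frac m{\tau\mu}1_{[0,\hat s]}.\tag{15}$$

We also need the following fact.

**(R)** If $q\le K^2/8$ on $[x-4/K,x]$, then $p(x)<K/2$.

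Otherwise $p'\le-p^2/2$ to the left of $x$, and $p$ would blow up in this interval.

Let $x_0\ge0$ be minimal with $p\le K+2$ on $[x_0,b]$. Put $x_1=\max(x_0+1/K,s)$, and let $x_2\ge x_1$ be minimal with $p\le K/2$ on $[x_2,b]$. By (R), all three points are at most $\hat s+5/K$.

For $y\ge x_0+1/K$, integrating $q=p'+p^2$ and $\rho$ over $[y-1/K,y]$ gives

$$Q(y)\le CK^2,\qquad m(y)\ge c\rho(y)/K.$$

Hence $m(x)\le Cm(y)e^{2P(x-y)}$ for $x\ge y$, with $P=K+2$, and with $P=K/2$ if $y\ge x_2$. By (A2), $\mu(x)\ge\frac12\mu(y)e^{2K(x-y)}$ for $s\le y\le x\le\hat s$. Therefore, for $y\le x\le b$,

$$g(x)\le Cg(y)\ \text{ if }y\ge x_1,\qquad g(x)\le Cg(y)e^{-K(x-y)}\ \text{ if }y\ge x_2.$$

The second bound gives $Q\le Cg/K=-CQ'/K$ on $[x_2,b]$. Suppose that $x_2-x_1=n/K$ with $n\ge8$. The first bound then gives $g\le CK^3/n$, and so $Q\le CK^2/n$, on $[x_2-4/K,x_2]$. Since $p(x_2)=K/2$, (R) forces $n\le C$. We conclude that

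$$Q(x)\le CK^2e^{-cK(x-x_1)}\qquad(x_1\le x\le b).\tag{16}$$

**Step 4. The new front.** Put $h(x)=K^{-1}+x-x_1$. By (15) and (16), $\int_{x_1}^bh|q|\le C$. Gronwall's lemma for $u''=qu$ yields $u\le CKu(x_1)h$ on $[x_1,b]$, and $a\le CKu(x_1)$. Thus $Ku(x_1)\ge c$.

If $s\ge x_0+2/K$, then $x_1=s$. On $[s-1/K,s]$ we have $m\ge c\rho(s)/K$ and $\mu\le2\bar\varepsilon$, so

$$CK^2\ge Q(s-1/K)\ge\frac{c\rho(s)}{K^2\tau\bar\varepsilon}\ge c\,\theta^{-6}K^2.$$

Fix $\theta$ so small that this is impossible. Then $x_0>s-2/K>0$, so $p(x_0)=K+2$ and $x_1\le x_0+2/K$. In particular $Ku(x_0)\ge c$.

By (14) with $P=K+1$, we have $p\ge K$ on $[1/(2N),x_0]$, and so $u\le Ce^{-cK}$ on $[0,1/(2N)]$. It follows that $\int_0^bu=O(\delta^2)$. Since $q\ge-1/\tau$, the slope $u'$ can decrease by at most $O(\sqrt\tau)$ on $[0,b]$. In summary,

$$\begin{gathered}s-2/K<x_0\le\hat s+5/K,\qquad c\le Ku(x_0)\le C,\qquad p\ge K\ \text{ on }[\tfrac1{2N},x_0],\\ u'\ge c\ \text{ on }[x_0,b],\qquad0\le u'\le a+O(\sqrt\tau)\ \text{ on }[0,b].\end{gathered}\tag{17}$$

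The constants $c$ do not depend on $\eta$. We fix $\eta\le\min(c,1/N)$.

Let $\ell$ be the tangent to $u$ at $b$. On $[x_0,b]$,

$$|u-\ell|\le\frac CK+C\int_{x_1}^bh^2|q|\le\frac CK+O(\delta^3/\tau)\le\frac CK.$$

On $[b-2\delta,b]$, the solution of $w''=q(b)w$ satisfies $w'=a+O(\delta^{3/2})$ and $w=\ell+O(\delta^{5/2})$. So its zero $z$ exists and $|z-x_0|\le C/K$. The resulting droplet satisfies $|u-w|\le C/K\le\nu\tau$. Moreover

$$\int_0^bu'^2-\int_z^bw'^2\le O(\sqrt\tau)\,u(b)\le\tau.$$

This proves (A1). Property (A2) follows from (13) and (17), and the bound on $z-z_-$ from (11) and (17).

**Step 5. The equation.** Put $\tilde q=w''/w$ on $[z,1/2]$, and let $\varphi\in H^1(z,1/2)$ vanish at $z$. We claim that

$$\int\frac{w-w_-}\tau\varphi-\frac12\int\tilde q'(w\varphi'-w'\varphi)=O\big(\|\varphi\|_2+\tau^{1/8}\|\varphi'\|_2\big).\tag{18}$$

A cutoff and Hardy's inequality reduce this to two cases.

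Suppose first that $\varphi$ is supported in $\{\xi\le3\delta\}$. There $w-w_-=O(\tau+\delta\tau^{1/4})=O(\tau)$. Also $\tilde q'=0$ for $\xi<\delta$, and $|\tilde q'|\le(m+m_-)/(\tau\mu)=O(\delta/\tau)$ for $\delta<\xi\le3\delta$. So $w\tilde q'$ has $L^2$ norm $O(\tau^{7/8})$ on this region. Since $w\ge c(x-z)$, Hardy's inequality gives (18).

Suppose next that $\varphi$ is supported in $\{\xi\ge2\delta\}$, where $u=w$ and $u_-=w_-$. Test the constraint with $\varphi/(u+u_-)$. By (13),

$$\frac\mu{u+u_-}=\frac u2\big(1+O(\tau^{1/8})\big),\qquad\frac{\mu(u+u_-)'}{(u+u_-)^2}=\frac{u'}2+O(\tau^{1/8}).$$

Since $\xi q'$ is bounded in $L^2$ on this region, Hardy's inequality again gives (18).

Finally, $\int\tilde q'(w\varphi'-w'\varphi)=\int w'''\varphi'+\int\tilde qw''\varphi$, and $\|\tilde qw''\|_2=O(1)$ by (13). As $w_-(z+ly)=v_-(y)+O(\tau)$, the substitution $x=z+ly$ turns (18) into (10). □

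### 4.2. Iteration and passage to the limit

We now prove all of Theorem 4.1 except the law for $\dot z$ when $V_*>0$. Choose $N$ with $w_0\in\mathcal D_{N/2}$. Then $w_0$ is attached to itself. Take $\nu=V$ if $V_*>0$, and $\nu=1$ otherwise.

**Step 1. The droplets stay regular.** Proposition 4.3 produces $(z_k,v_k)$ as long as the preceding droplets lie in $\mathcal D_N$. Solve (10) in the eigenbasis of $\mathcal A$. A product of $i$ resolvents $(I+\tau\mathcal A/(2l_n^4))^{-1}$ has multiplier at most $(1+i\tau\zeta^4)^{-1}$. Its norm is therefore at most $(i\tau)^{-3/4}$ from $\mathcal H^0$ to $\mathcal H^3$, and at most $(i\tau)^{-1}$ from $\mathcal H^{-1}$ to $\mathcal H^3$. The multiplier also differs from $1$ by at most $C(i\tau)^{1/4}\zeta$. For $k\tau\le1$, summation gives

$$(|v_k|_3-|v_0|_3)_++|v_k-v_0|_2+|z_k-z_0|=O\big((k\tau)^{1/4}+\tau^{1/8}L\big).$$

By induction, $(z_k,v_k)\in\mathcal D_N$ for $k\tau\le2T$, with $T>0$ independent of $\tau$.

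**Step 2. The limit.** The difference quotients of $(z_k,v_k)$ are bounded in $\mathbb R\times\mathcal H^{-1}$. Along a subsequence, the droplets converge in $\mathbb R\times\mathcal H^2$, uniformly on $[0,T]$, to a continuous curve $w=(z,v)$ in $\mathcal D_N$. By (A1), $\sqrt{\rho^\tau}\to w$ uniformly. Locally in $\{w>0\}$ the convergence is also weak in $H^3$, so (1) holds there. The slopes $a_k$ in Proposition 4.3 converge uniformly to $w_x(t,z(t)+)$.

The construction of $(z_k,v_k)$ does not involve $\nu$. If $V_*=0$, we may therefore apply Proposition 4.3 again with any $\nu>0$. This gives $|\dot z|\le2C_1\nu$, hence $\dot z=0$.

**Step 3. Uniqueness.** A droplet solution satisfies $2w_t=-w_{xxxx}+w_{xx}^2/w$ on $\{w>0\}$. In the time $\vartheta$ defined by $d\vartheta=dt/(2l^4)$, this reads

$$\partial_\vartheta v+\mathcal Av=\frac{v''^2}v+2l^3\dot z\,(1-y)v',\qquad\partial_\vartheta z=2l^4\dot z,$$

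with $\dot z$ given by (4). The first equation holds in $\mathcal H^{-1}$, because functions vanishing near $0$ are dense in $\mathcal H^1$. By Hardy's inequality, the right sides are Lipschitz on $\mathcal D_N$ from $\mathbb R\times\mathcal H^3$ to $L^2$ and to $\mathbb R$. Duhamel's formula, with kernel $O(\vartheta^{-3/4})$, and the singular Gronwall lemma [10, Lemma 7.1.1] give uniqueness. Once (4) is verified, the whole sequence therefore converges.

## 5. The speed of the front

### 5.1. The inner problem

A *profile* with parameters $(\alpha,\beta,a)\in(0,\infty)^3$ is a positive solution on $\mathbb R$ of

$$\begin{gathered}U''=QU,\qquad Q(y)=\int_y^\infty\omega M,\qquad M(y)=\int_{-\infty}^yU^2,\qquad\omega(y)=\frac1{1+e^{2\alpha y}},\\ U(-\infty)=0,\qquad Q(-\infty)=\beta^2,\qquad U'(+\infty)=a.\end{gathered}\tag{19}$$

It describes a step that turns a tail of decay rate $\alpha$ into one of decay rate $\beta$. The scaling $U\mapsto t^2U(t\,\cdot)$ changes the parameters to $(t\alpha,t\beta,t^3a)$. The constant $A_*$ will be the slope $a$ of the unique profile with $\alpha=\beta=1$.

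Write $g=\omega M=-Q'$, $P=U'/U$ and $h=-\omega'/\omega$. The function $h$ is strictly increasing. Integrating $(U'^2)'=Q(U^2)'$ gives $\sqrt Q\le P\le\beta$. Hence $U\sim c_Ue^{\beta y}$ at $-\infty$, for some $c_U>0$. At $+\infty$ we have $g\sim a^2y^3e^{-2\alpha y}/3$ and $g/Q\to2\alpha$. Integrating $(U'^2-QU^2)'=\omega MM'$ gives

$$a^2=\frac12\int h\,\omega M^2.\tag{20}$$

We shall use the following comparison for translates of profiles. It follows from the sign of the Wronskian.

**(C)** If $Q_2\ge Q_1$ on $(-\infty,y]$, then $U_2/U_1$, and hence $M_2/M_1$, is nondecreasing there.

**Lemma 5.1.** *Consider two profiles with the same $\alpha$. If $\beta_2>\beta_1$, then $a_2/a_1\ge(\beta_2/\beta_1)^2$. If $\beta_2=\beta_1$, they coincide.*

**Proof.** Let $\beta_2>\beta_1$. We use the sliding method [1]. The set of $t\ge0$ with $Q_2(\cdot-t)\ge Q_1$ is closed, and by the asymptotics above it contains all large $t$. For $t$ in this set, (C) and the monotonicity of $h$ show that $g_2(\cdot-t)/g_1$ is nondecreasing. So is the ratio of tail integrals $Q_2(\cdot-t)/Q_1$, which is therefore at least $\beta_2^2/\beta_1^2>1$. As $\log Q_2$ is Lipschitz, the set is also open in $[0,\infty)$. It thus contains $0$, and $R=M_2/M_1$ is nondecreasing. Since $hM_1$ increases, (20) and the inequalities of Chebyshev and Jensen give

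$$\frac{a_2^2}{a_1^2}=\frac{\int R^2hM_1g_1}{\int hM_1g_1}\ge\frac{\int R^2g_1}{\int g_1}\ge\Big(\frac{\int Rg_1}{\int g_1}\Big)^2=\frac{\beta_2^4}{\beta_1^4}.$$

Now let $\beta_1=\beta_2=\beta$, and put $X_i=\beta^2-Q_i$. If $c_{U_1}=c_{U_2}$, both profiles solve

$$U(y)=c_Ue^{\beta y}-\int_{-\infty}^y\frac{\sinh\beta(y-t)}\beta X(t)U(t)\,dt,\qquad X(t)=\int_{-\infty}^t\omega M.$$

This is a contraction for bounded $e^{-\beta y}U$ near $-\infty$, so they coincide.

It remains to exclude $c_{U_2}<c_{U_1}$. Take $X\in(0,\beta^2)$ as the independent variable, and put $\Pi=M'/M$. Then

$$\frac{dy_i}{dX}=\frac1{g_i},\qquad\frac{dg_i}{dX}=\Pi_i-h(y_i).\tag{21}$$

Near $X=0$ we have $g_i\sim2\beta X$ and $y_2>y_1$.

Fix a small $X_0$, and let $\Theta=\sup_{(0,X_0]}g_2/g_1\ge1$. Given $X\le X_0$, translate both profiles so that they reach the level $X$ at $y=0$. For $y\le0$ we then have $X_2(y)\ge X_1(\Theta y)$, whence $Q_2-Q_1\le C(\Theta-1)X$. The Riccati equation, with $P_i\ge\beta/2$, gives the same bound for $P_2-P_1$. The formula $1/\Pi(0)=\int_{-\infty}^0\exp(-2\int_t^0P)\,dt$ then gives it for $\Pi_2(0)-\Pi_1(0)$. By (21), $g_2-g_1\le C(\Theta-1)X^2$. Hence $\Theta-1\le C(\Theta-1)X_0$, and $\Theta=1$ for small $X_0$.

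On any interval $(0,X^*)$ on which $g_2\le g_1$, we have $y_2>y_1$. The same translation and (C) give $\Pi_2\le\Pi_1$. By (21), $g_2-g_1$ is strictly decreasing on this interval. The maximal such interval is therefore $(0,\beta^2)$, and $g_2-g_1$ has a negative limit at $\beta^2$. But both $g_i$ tend to zero there, a contradiction. □

Consider now profiles with parameters $(\alpha_i,\beta_i,1)$. If $\alpha_1=\alpha_2$, the lemma gives $\beta_1=\beta_2$. If $t=\alpha_1/\alpha_2>1$, rescale both to $\alpha=1$. The lemma then gives $1<t\beta_2/\beta_1\le t^{3/2}$. Thus

$$|\log(\beta_2/\beta_1)|<|\log(\alpha_2/\alpha_1)|\qquad\text{if }\alpha_1\ne\alpha_2.\tag{22}$$

### 5.2. End of the proof of Theorem 4.1

Let $V_*>0$ and $\nu=V$, so that $\bar\varepsilon=\varepsilon$ and $K=\theta/\lambda$. Let $s_k$ be the point near $z_k$ where $\rho_k=\varepsilon$. By (11), $s_k=z_k+O(\tau)$. Let $Q_k$ be the function (15) at step $k$, and set

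$$\beta_k=\lambda\sqrt{Q_k(0)},\qquad y=\frac{x-s_{k-1}}\lambda,\qquad U_k=\frac{u_k}\lambda,\qquad M_k=\frac{m_k}{\lambda^3},\qquad\omega_k=\frac\varepsilon{\mu_k}.$$

Then $\lambda^2Q_k=\int_y^{\hat y}\omega_kM_k$ for $y\le\hat y$, where $\hat y$ corresponds to $\hat s$. All estimates below are uniform for $1\le k\le\lceil T/\tau\rceil$.

**Step 1. The length of a step.** Let $y_0\ge-2/\theta$ correspond to $x_0$. By (17), $U_k\le Ce^{\theta(y-y_0)}$ for $y\le y_0$, up to a negligible error $O(e^{-c/\lambda})$. Between $x_0$ and $b$ we have $U_k\le C(1+y-y_0)$. By (A2), $\omega_k\le\min(1,e^{-2\theta y})$ for $y\le\hat y$. Moreover $Q_k(0)\ge K^2$, because $p$ rises from $0$ to $K+2$. Hence

$$\theta^2\le\beta_k^2\le C(1+|y_0|)e^{-2\theta y_0}+o(1).$$

So $|y_0|\le C$ and $\theta\le\beta_k\le C$.

The same bounds give $0\le\beta_k^2-\lambda^2Q_k\le Ce^{2\theta y}+o(1)$ for $y\le0$. Riccati comparison from $p_k(0)=0$ then yields $\lambda p_k\le\beta_k+o(1)$ on $[0,b]$, and

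$$\lambda p_k=\beta_k+O(e^{2\theta y})+o(1)\qquad\text{on }[1/(2N),s_{k-1}].$$

In particular $c\le U_k(0)\le C$. Since $\log(\lambda/\sqrt\varepsilon)=(\frac32+o(1))L$, integrating $p_k$ gives

$$s_{k-1}-s_k=\Big(\frac32+o(1)\Big)\frac{V\tau}{\beta_k},\qquad\rho_k(s_k+\lambda y)=\varepsilon e^{2\beta_ky}(1+o(1)).\tag{23}$$

The second relation holds locally uniformly in $y$.

**Step 2. Convergence to a profile.** Take indices $k=k(\tau)\ge2$ with $(\beta_{k-1},\beta_k,a_k)\to(\alpha,\beta,a)$. By (23), $\omega_k\to1/(1+e^{2\alpha y})$ and $\hat y\to\infty$. By Step 1 and dominated convergence, a subsequence of $(U_k,\lambda^2Q_k)$ converges locally to a positive solution of the equations in (19), with $U(-\infty)=0$ and $Q(-\infty)=\beta^2$. For fixed $y\ge0$, (15) and (16) give $|a_k-U_k'(y)|\le Ce^{-cy}+o(1)$. The limit is therefore a profile with parameters $(\alpha,\beta,a)$.

**Step 3. Selection of the decay rate.** Let $\Omega$ be the set of limit points of $\beta_ka_k^{-1/3}$ as $\tau\to0$ and $k\to\infty$, with $k\le\lceil T/\tau\rceil$. It is a nonempty compact subset of $(0,\infty)$. Since $a_k-a_{k-1}\to0$, Step 2 and scaling show that every $\beta\in\Omega$ comes from a profile $(\alpha,\beta,1)$ with $\alpha\in\Omega$. Applying (22) to $\min\Omega$ and $\max\Omega$ shows that $\Omega$ is a single point $\beta_*$.

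So a profile $(\beta_*,\beta_*,1)$ exists. Rescaling gives a profile $(1,1,A_*)$ with $A_*=\beta_*^{-3}$. By Lemma 5.1 it is the only profile with $\alpha=\beta=1$, so $A_*$ is universal. Now (23) becomes

$$\frac{s_k-s_{k-1}}\tau=-\frac32V_*\Big(\frac{A_*}{a_k}\Big)^{1/3}+o(1),$$

uniformly for $\tau^{-1/2}\le k\le\lceil T/\tau\rceil$. The earlier steps move the front by $O(\sqrt\tau)$ in total. Summing over $k$ and passing to the limit proves (4). □

## References

[1] H. Berestycki, L. Nirenberg: *On the method of moving planes and the sliding method*, Bol. Soc. Brasil. Mat. 22 (1991) 1–37.

[2] F. Bernis, A. Friedman: *Higher order nonlinear degenerate parabolic equations*, J. Diff. Equations 83 (1990) 179–206.

[3] A. Braides, M. S. Gelli, M. Novaga: *Motion and pinning of discrete interfaces*, Arch. Ration. Mech. Anal. 195 (2010) 469–498.

[4] M. Burger, J. A. Carrillo, M.-T. Wolfram: *A mixed finite element method for nonlinear diffusion equations*, Kinetic Rel. Models 3 (2010) 59–83.

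[5] C. Cancès, T. Gallouët, G. Todeschi: *A variational finite volume scheme for Wasserstein gradient flows*, Numer. Math. 146 (2020) 437–480.

[6] G. Carlier, J.-D. Benamou, D. Matthes: *Wasserstein gradient flow of the Fisher information from a non-smooth convex minimization viewpoint*, J. Convex Analysis 31 (2024) 359–378.

[7] B. Derrida, J. L. Lebowitz, E. R. Speer, H. Spohn: *Fluctuations of a stationary nonequilibrium interface*, Phys. Rev. Letters 67 (1991) 165–168.

[8] J. Fischer: *Uniqueness of solutions of the Derrida-Lebowitz-Speer-Spohn equation and quantum drift-diffusion models*, Comm. Partial Diff. Equations 38 (2013) 2004–2047.

[9] U. Gianazza, G. Savaré, G. Toscani: *The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation*, Arch. Ration. Mech. Anal. 194 (2009) 133–220.

[10] D. Henry: *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840, Springer, Berlin (1981).

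[11] X. Huo, H. Liu: *A positivity-preserving and energy stable scheme for a quantum diffusion equation*, Numer. Meth. Partial Diff. Equations 37 (2021) 2973–2999.

[12] R. Jordan, D. Kinderlehrer, F. Otto: *The variational formulation of the Fokker-Planck equation*, SIAM J. Math. Analysis 29 (1998) 1–17.

[13] A. Jüngel, D. Matthes: *The Derrida-Lebowitz-Speer-Spohn equation: existence, nonuniqueness, and decay rates of the solutions*, SIAM J. Math. Analysis 39 (2008) 1996–2015.

[14] D. Matthes, H. Osberger: *A convergent Lagrangian discretization for a nonlinear fourth-order equation*, Found. Comput. Math. 17 (2017) 73–126.

[15] D. Matthes, E.-M. Rott, G. Savaré, A. Schlichting: *A structure preserving discretization for the Derrida-Lebowitz-Speer-Spohn equation based on diffusive transport*, arXiv:2312.13284 (2023).

[16] D. Matthes, G. Savaré, A. Schlichting: *Maximal monotonicity and contraction semigroup for the quantum drift-diffusion (Derrida-Lebowitz-Speer-Spohn) equation*, arXiv:2608.16792 (2026).
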